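\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[Convergence exponents for random geometric complexes]{Convergence exponents for isotopy classes and skeleta of random geometric complexes in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
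\begin{abstract}
Consider $n$ balls of radius $\alpha n^{-1/m}$ with independent uniform centres in a closed, connected Riemannian manifold of dimension $m\ge2$ and volume one. Lerario and Mulas proved that the empirical distribution of the rigid isotopy classes of the components converges in probability. We prove that its total variation distance from the limit is almost surely $n^{-\gamma+o(1)}$, where $\gamma\le 1/m^2$ is a summability exponent of the limit measure. We show that $\gamma=1/m^2$ for all sufficiently small $\alpha$, and that $\gamma>0$ exactly when $\alpha$ is below the percolation threshold. The same statements hold for isomorphism classes of $k$--skeleta, $1\le k\le m$, with $1/(km)$ in place of $1/m^2$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Random geometric complexes}
Much of the literature on random geometric complexes concerns one numerical invariant at a time, such as a Betti number or the number of components of a prescribed shape \cite{Penrose,YSA}. Auffinger, Lerario and Lundberg \cite{ALL} began the study of all shapes at once. We first recall their setting.

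Let $(M,g)$ be a closed, connected Riemannian manifold of dimension $m\ge 2$ and volume one, and write $\hat B(p,r)$ for its closed balls. Given $\alpha>0$ and independent uniform points $p_1,\dots,p_n\in M$, put
\begin{equation}\label{eq:model}
\mathcal U_n:=\bigcup_{i=1}^n\hat B(p_i,r),\qquad r:=\alpha n^{-1/m}.
\end{equation}
It is shown in \cite{ALL} that the empirical distribution of the homotopy types of the components of $\mathcal U_n$ has a deterministic limit. Lerario and Mulas \cite{LM} refined this to \emph{rigid isotopy classes}, which identify two families of balls when one can be deformed into the other with the boundary spheres transversal throughout. Their main result \cite[Theorem 4.1]{LM} gives a probability measure $\Theta$, supported on the Euclidean classes, such that
\begin{equation}\label{eq:LM}
d_{\tv}(\Theta_n,\Theta)\xrightarrow{\ \Pb\ }0,\qquad \Theta_n:=\frac1{b_0(\mathcal U_n)}\sum_{u}\delta_{[u]}.
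\end{equation}
Here $u$ runs over the $b_0(\mathcal U_n)$ components of $\mathcal U_n$ and $[u]$ is the class of $u$. Both proofs go through the ergodic theorem and give no rate.

\subsection{The exponent for isotopy classes}
We determine the exponent of convergence in \eqref{eq:LM}. In Theorem \ref{main} we prove that, for every $\alpha>0$, almost surely
\begin{equation}\label{eq:intro1}
d_{\tv}(\Theta_n,\Theta)=n^{-\gamma+o(1)},\qquad
\gamma:=\sup\Big\{t\in[0,1):\sum_w\Theta(w)^{1-t}<\infty\Big\}.
\end{equation}
The exponent never exceeds $1/m^2$, and it equals $1/m^2$ on a whole interval of radii:
\begin{equation}\label{eq:intro2}
d_{\tv}(\Theta_n,\Theta)=n^{-1/m^2+o(1)}\qquad\text{for }0<\alpha\le\alpha_0(m).
\end{equation}
In particular the usual rate $n^{-1/2}$ is never attained, however small $\alpha$ is. In the range \eqref{eq:intro2} we also estimate the next term of $\log d_{\tv}(\Theta_n,\Theta)$, which is where $\alpha$ appears. The exponent is positive below the percolation threshold $\alpha_c$, tends to zero as $\alpha\uparrow\alpha_c$, and vanishes for $\alpha\ge\alpha_c$. Above the threshold, $-\log d_{\tv}(\Theta_n,\Theta)$ has order $(\log n)^{(m-1)/m}$. We have no closed formula for $\gamma$ between $\alpha_0$ and $\alpha_c$.

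The value $1/m^2$ comes from rare, very crowded components. Informally, and up to factors exponential in $s$, components with $s$ centres in a region of diameter $O(r)$ have frequency $1/s!$. This mass is spread over classes of frequency $(s!)^{-m^2}$. The sample misses such classes once $(s!)^{m^2}$ exceeds $n$, and the mass missed is $n^{-1/m^2}$. Propositions \ref{prop:sum} and \ref{prop:light} make this precise and show that, for small $\alpha$, no other family of components contributes more.

\subsection{A cascade of exponents}
Forgetting part of the structure of a component pushes \eqref{eq:LM} forward to coarser limit laws \cite{LM}. These laws turn out to converge at different speeds. If components are counted by the isomorphism class of the $k$--skeleton of their \v Cech complex, with $k\ge1$, then all the above holds with $m^2$ replaced by $m\min(k,m)$. For $\alpha\le\alpha_0$ the exponents are therefore
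\[
\frac1m\ \text{ for graphs},\qquad \frac1{2m}\ \text{ for $2$--skeleta},\qquad\dots,\qquad\frac1{m^2}\ \text{ for \v Cech complexes}.
\]
The same exponent measures the diversity of $\mathcal U_n$: the expected number of distinct types among its components is $n^{1-\gamma+o(1)}$ (Corollary \ref{cor:number}).

\begin{rmk}[Related work on component counts]
For a fixed isomorphism type of graph, or finitely many, there are central limit theorems and concentration inequalities \cite{Penrose,LNS,Bachmann}. Large deviations in the sparse regime are treated in \cite{HO}. These results do not determine the total variation distance, which is governed here by types whose size grows with $n$. We know of no published rate for \eqref{eq:LM}. Kahle asked whether the limit law for homotopy types reflects the percolation threshold (see \cite{ALL}), and Dowling and Lundberg \cite{DL} showed that its tail does so in a cubical model. For independent samples from a discrete law $(q_w)$, the role of the sum $\sum_w\min(q_w,\sqrt{q_w/n})$ is known from the work of Berend and Kontorovich \cite{BK}, and the number of distinct values was studied by Karlin \cite{Karlin}. Section \ref{sec:proof} adapts that point of view to components.
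\end{rmk}

\begin{rmk}[Related work on enumeration]
Counting geometric configurations by the bounds of Milnor \cite{Milnor} and Warren \cite{Warren} is a classical method. The exponent $m^2$ appears in the count of order types by Goodman and Pollack \cite{GP}. Geometric graphs were counted by McDiarmid and M\"uller \cite{MM} and Sauermann \cite{Sauermann}, and their rigid isotopy classes by Belotti, Lerario and Newman \cite{BLN}. We need a version of Warren's bound that is sensitive to the local density of the points (Lemma \ref{lem:warren}). In the other direction we need the probabilities of the types, not only their number. Lemma \ref{lem:entropy} estimates them by exposing one point at a time, as Vippathalla, Coon and Badiu \cite{VCB} do for the entropy of a random geometric graph. The concatenation of clusters in Proposition \ref{prop:limit} is a standard device of percolation theory; see \cite{KS} and \cite[Chapter 10]{Penrose}.
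\end{rmk}

\subsection{The Euclidean Poisson model}
The theorem of \cite{LM} also covers the components of a Poisson Boolean model that lie in a large ball $B(0,R)\subset\R^m$. Theorem \ref{mainR} shows that \eqref{eq:intro1} and \eqref{eq:intro2} hold for this model with $n=\vol B(0,R)$.

\subsection*{Structure of the paper}
Section \ref{sec:det} contains the deterministic facts on complexes and their discriminant. Section \ref{sec:random} introduces the random models and the results from percolation theory that we use. The main theorems are stated in Section \ref{sec:measures}. In Section \ref{sec:atoms} we estimate the atoms of $\Theta$, and in Section \ref{sec:proof} we deduce the theorems.

\section{Geometric complexes}\label{sec:det}

Throughout, $M$ is as in the introduction, and in particular $m\ge2$. Constants $A,A_0,A_1\ge1$ depend only on $m$. Constants $C$ may also depend on $M$, on $\alpha$ and on other fixed parameters. Both $A$ and $C$ may change from line to line.

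\begin{definition}
A \emph{geometric complex} $(X,r)$ is the family of closed balls of radius $r$ centred at the points of a finite set $X$, where $r$ is smaller than the injectivity radius. Its \emph{\v Cech complex} is the nerve of this family, and its \emph{graph} is the $1$--skeleton of the nerve. It is \emph{nondegenerate} if, at every point, the normals of the boundary spheres through that point are linearly independent. Two complexes are \emph{rigidly isotopic} if, for some numbering of their centres, they are joined by a continuous path of nondegenerate complexes. The radius may vary along the path.
\end{definition}

This is the description of rigid isotopy by chambers of the discriminant given in \cite[Section 2]{LM}. The \v Cech complex is constant along such a path. Indeed, the set of times at which some given balls have a common point is closed by compactness. It is also open, because transversality allows us to move a common point into the interior of all these balls.

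In $\R^m$ we always rescale to $r=1$ and speak of the complex $X$. For a list $J=(x_1,\dots,x_l)$ of points of $\R^m$ put
\[
Q(J):=\det\big(1-\tfrac12|x_i-x_j|^2\big)_{i,j\le l}.
\]
This is a symmetric polynomial in the points, of degree at most $2l$.

\begin{lem}\label{lem:disc}
\begin{enumerate}
\item If $X\subset\R^m$ is degenerate, then $Q(J)=0$ for some $J\subseteq X$ of diameter at most $2$ with $2\le|J|\le m+1$.
\item For $2\le l\le m+1$ and $\eta>0$, the set of $(x_2,\dots,x_l)\in B(0,3)^{l-1}$ with $|Q(0,x_2,\dots,x_l)|\le\eta$ has volume at most $A\eta^{3/10}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Take a minimal dependent family of normals $x_j-z$ at a common point $z$ of some spheres. Its Gram determinant is $Q(J)$.

(2) We may assume that $\eta$ is small and that $x_2,\dots,x_l$ are linearly independent. Let $G$ be their Gram matrix and let $y=(|x_i|^2/2)_{i\ge2}$. Subtracting the first row and the first column from the others gives
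\[
Q=(1-y^TG^{-1}y)\det G=(1-\varrho^2)\prod_{i=2}^lh_i^2 .
\]
Here $\varrho$ is the circumradius of the simplex and $h_i$ is the distance of $x_i$ from the span of the preceding points. Since $\varrho$ is homogeneous of degree one, polar coordinates show that $\{|1-\varrho^2|\le\eta^{3/10}\}$ has volume at most $A\eta^{3/10}$. Each span is a proper subspace, so integrating in the order $x_l,\dots,x_2$ gives $\int\prod h_i^{-6/7}\le A$. By Markov's inequality $\{\prod h_i^2\le\eta^{7/10}\}$ also has volume at most $A\eta^{3/10}$. These two sets cover $\{|Q|\le\eta\}$.
\end{proof}

By a \emph{frame} we mean a linear isometry $\xi:\R^m\to T_pM$. If $M$ is orientable we fix an orientation and use only positive frames. In either case the frames form a compact connected space. Given a frame, set
\[
\psi_t(x):=\exp_p(t\xi x),\qquad d_t(x,y):=t^{-1}d_M(\psi_t(x),\psi_t(y)).
\]

\begin{lem}\label{lem:normal}
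There is $C=C(M)$ such that the following holds for every frame, every $L\ge1$, every $0<t\le 1/(CL^2)$ and every finite $X\subset B(0,L)$.
\begin{enumerate}
\item $\big|d_t(x,y)^2-|x-y|^2\big|\le Ct^2L^4$ for $x,y\in X$.
\item If $(\psi_t(X),t)$ is degenerate, then $|Q(J)|\le Ct^2L^4$ for some $J\subseteq X$ of diameter at most $3$ with $2\le|J|\le m+1$.
\end{enumerate}
Moreover, if $X$ ranges over a compact set of nondegenerate complexes, then $(\psi_t(X),t)$ is nondegenerate for all small $t$, uniformly in $X$ and in the frame.
\end{lem}

\begin{proof}
The function $d_M(\exp_pu,\exp_pv)^2-|u-v|^2$ is smooth for small $u,v$. It is $O((|u|+|v|)^4)$, because the metric in normal coordinates is $\delta_{ij}+O(|u|^2)$. So its Taylor polynomial of degree three vanishes and its gradient is $O((|u|+|v|)^3)$, uniformly in $p$. After rescaling, $d_t(x,z)^2-|x-z|^2$ and its gradient are $O(t^2L^4)$ for $x,z\in B(0,L+1)$. This proves (1).

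In the situation of (2) there are a point $z\in B(0,L+1)$ and a set $J$ of between $2$ and $m+1$ centres $x_j$ such that $d_t(x_j,z)=1$ and the vectors $\frac12\nabla_zd_t(x_j,z)^2$ are dependent. Their Gram matrix is singular, and its entries are $1-\frac12|x_i-x_j|^2+O(t^2L^4)$. This proves (2). If the last assertion failed, we could let $t\to0$ along a sequence on which $X$ and $z$ converge and the indices of $J$ are constant. The limit of $X$ would be degenerate.
\end{proof}

It follows that, for nondegenerate $X\subset\R^m$ and small $t$, the rigid isotopy class of $(\psi_t(X),t)$ depends only on the rigid isotopy class of $X$. This is how we regard Euclidean classes as classes in $M$. We never need this correspondence to be injective.

\begin{definition}[Types]\label{def:type}
We fix one of the following meanings for the \emph{type} of a nondegenerate complex:
\begin{itemize}
\item its rigid isotopy class, in which case we put $\kappa:=m$;
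\item the isomorphism class of the $k$--skeleton of its \v Cech complex, where $1\le k\le\infty$, in which case we put $\kappa:=\min(k,m)$.
\end{itemize}
In both cases we set
\[
D:=\kappa m\ge2 .
\]
When the model under study lives on $M$, isotopy classes of Euclidean complexes are taken in $M$ as just explained. We write $|w|$ for the number of balls in a complex of type $w$.
\end{definition}

\begin{lem}\label{lem:types}
\begin{enumerate}
\item The type determines the isomorphism class of the $\kappa$--skeleton.
\item The type of $X\subset\R^m$ is constant along any path on which all subsets of at most $\kappa+1$ points are nondegenerate.
\item If $X$ and $X'$ have the same type, there is an isomorphism of their graphs under which corresponding subsets have the same type.
\end{enumerate}
\end{lem}

\begin{proof}
The invariance of the \v Cech complex gives (1). Applied to each subset of at most $\kappa+1$ points, it gives (2) for skeleta with $k\le m$. If $\kappa=m$, the path in (2) is a rigid isotopy, since a minimal dependent family of normals has at most $m+1$ members. For (3), restrict the isomorphism or the isotopy to the subset.
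\end{proof}

The next lemma follows Warren's perturbation argument \cite{Warren}, with Hall's theorem added to take account of sparsity.

\begin{lem}\label{lem:warren}
Let $f_1,\dots,f_q$ be real polynomials of degree at most $d\ge1$ in $N$ variables, and suppose that the $i$-th variable occurs in at most $q_i$ of them. Then $\{\prod_jf_j\ne0\}$ has at most $(4d)^N\prod_{i=1}^N(1+q_i)$ connected components.
\end{lem}

\begin{proof}
Select finitely many components and a point in each. Take $\eps_j>0$ smaller than $|f_j|$ at all these points. For a set $S$ of indices and signs $\sigma\in\{\pm1\}^S$, let
\[
Z_{S,\sigma}:=\{f_j=\sigma_j\eps_j\text{ for all }j\in S\}.
\]
If the polynomials indexed by some $S'\subseteq S$ involve fewer than $|S'|$ variables, their joint image in $\R^{S'}$ is a null set. We may thus choose the $\eps_j$ so that $Z_{S,\sigma}$ is empty in all such cases. By Hall's theorem, if $Z_{S,\sigma}\neq\emptyset$ then the polynomials in $S$ can be matched to distinct variables occurring in them. So at most $2^N\prod(1+q_i)$ of the sets $Z_{S,\sigma}$ are nonempty. By \cite{Milnor}, each has at most $d(2d-1)^{N-1}\le(2d)^N$ components.

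It remains to see that each selected component $U$ contains a component of some $Z_{S,\sigma}$. The set $K=U\cap\{|f_j|\ge\eps_j\text{ for all }j\}$ is closed and nonempty. Let $\sigma_j$ be the sign of $f_j$ on $U$, and take $S$ maximal with $K\cap Z_{S,\sigma}\ne\emptyset$. On this intersection $|f_j|>\eps_j$ for all $j\notin S$. Hence it is both open and closed in $Z_{S,\sigma}$.
\end{proof}

\section{Random geometric complexes and their clusters}\label{sec:random}

\begin{definition}[Riemannian case]
For the complex $\mathcal U_n$ of \eqref{eq:model}, let $N_w$ be the number of components of type $w$, and put $\Theta_n(w):=N_w/\sum_{w'}N_{w'}$.
\end{definition}

\begin{definition}[Euclidean Poisson case]
Centre balls of radius $\alpha$ at the points of a Poisson process of intensity one in $\R^m$. Let $N_w$ be the number of components of type $w$ contained in the interior of $B(0,R)$, and put $\Theta_R(w):=N_w/\sum_{w'}N_{w'}$. If no component is contained there, let $\Theta_R$ be any point mass. In this model we write $n:=\vol B(0,R)$.
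\end{definition}

Both complexes are almost surely nondegenerate \cite{LM}. To have $N_w$ defined everywhere, we give degenerate components one extra type.

After rescaling to radius one, the local model in both cases is a Poisson process $P$ in $\R^m$ of intensity
\[
\lambda:=\alpha^m .
\]
Let $\mathcal C$ be the component of the origin in the graph of $P\cup\{0\}$, and let $\pi_s:=\Pb(|\mathcal C|=s)$. Let $\alpha_c\in(0,\infty)$ be the infimum of the $\alpha$ for which $\Pb(|\mathcal C|=\infty)>0$.

For finite $X\subset\R^m$ put $V(X):=\vol\bigcup_{x\in X}B(x,2)$. We describe a set of $s$ points up to translation by listing its points in order of increasing first coordinate and recording the $s-1$ successive differences. Let $\nu$ be the measure on connected sets up to translation that has density $\lambda^{s-1}e^{-\lambda V(X)}$ in these coordinates. For a connected type $w$ with $|w|=s$, let $c_w$ be the $\nu$-measure of the sets of type $w$. Then, with $X=\{0,x_2,\dots,x_s\}$,
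\begin{equation}\label{eq:cw}
c_w=\frac{\lambda^{s-1}}{s!}\int\mathbf 1\{X\text{ has type }w\}\,e^{-\lambda V(X)}\,dx_2\cdots dx_s=\frac1s\,\Pb(\mathcal C\text{ has type }w).
\end{equation}
The last equality is the Mecke formula \cite{LP}. In particular $\sum_{|w|=s}c_w=\pi_s/s$. We put
\[
\beta:=\sum_wc_w\in(0,1],\qquad T(K):=\sum_{|w|>K}c_w\le 1/K .
\]

We use the following known facts.

\begin{theorem}[{\cite[Chapter 10]{Penrose}}]\label{thm:perc}
Let $m\ge2$.
\begin{enumerate}
\item The limit $\zeta:=-\lim_{s\to\infty}s^{-1}\log\pi_s$ exists and is finite. It is continuous in $\alpha$, and positive for $\alpha<\alpha_c$.
\item If $\alpha>\alpha_c$, then $-\log\Pb(K<|\mathcal C|<\infty)$ lies between two positive multiples of $K^{(m-1)/m}$ for all large $K$.
\end{enumerate}
\end{theorem}

Thus $\zeta=0$ exactly when $\alpha\ge\alpha_c$. For $\alpha>\alpha_c$ and large $K$ we also get
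\begin{equation}\label{eq:surface}
\exp\big(-CK^{(m-1)/m}\big)\le T(K)\le\exp\big(-K^{(m-1)/m}/C\big).
\end{equation}
For the lower bound, note that by (2) the sizes $K<s\le CK$ carry at least half of $\Pb(K<|\mathcal C|<\infty)$ when $C$ is large.

\section{Random measures}\label{sec:measures}

Define $\Theta(w):=c_w/\beta$, and let $\gamma$ be the exponent defined in \eqref{eq:intro1}. Proposition \ref{prop:reduce} shows in particular that $\Theta_n\to\Theta$ almost surely, so $\Theta$ is the limit measure of \cite{LM}. We write $\ell_n:=\log n/\log\log n$.

\begin{theorem}\label{main}
Let $M$ be a closed, connected Riemannian manifold of dimension $m\ge2$ and volume one. Let the types and $D$ be as in Definition \ref{def:type}, and put $\Delta_n:=d_{\tv}(\Theta_n,\Theta)$. There are $\alpha_0>0$ and $A$, depending only on $m$, such that for each $\alpha>0$ the following hold almost surely.
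\begin{enumerate}
\item $\Delta_n=n^{-\gamma+o(1)}$, and $\gamma\le1/D$.
\item If $\alpha\le\alpha_0$, then $\gamma=1/D$. If in addition $D>2$, then for all large $n$
\begin{equation}\label{eq:second}
\Big|\log\Delta_n+\frac{\log n}{D}+\frac{m(D-1)}{D^2}\log(1/\alpha)\,\ell_n\Big|\le A\,\ell_n .
\end{equation}
\item $A^{-1}\min(\zeta,1)\le\gamma\le A\min(\zeta,1)$. Hence $\gamma>0$ if and only if $\alpha<\alpha_c$, and $\gamma\to0$ as $\alpha\uparrow\alpha_c$.
\item If $\alpha>\alpha_c$, then $-\log\Delta_n$ lies between two positive multiples of $(\log n)^{(m-1)/m}$ for all large $n$.
\end{enumerate}
The same estimates hold for $\E\Delta_n$. The lower bounds on $\Delta_n$ hold for every nondegenerate position of the $n$ points.
\end{theorem}

The almost sure statements hold however the samples for different $n$ are coupled. The only case with $D=2$ is that of graphs on surfaces.

\begin{theorem}\label{mainR}
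For $m\ge2$, Theorem \ref{main} holds for $d_{\tv}(\Theta_R,\Theta)$ as $R\to\infty$, with $n=\vol B(0,R)$, except that for \eqref{eq:second} we require $\kappa\ge2$.
\end{theorem}

\begin{cor}\label{cor:clt}
In the setting of Theorem \ref{main}, if $D>2$ then $\sqrt n\,\Delta_n\to\infty$ for every $\alpha$. Hence $\sqrt n(\Theta_n-\Theta)$ has no limit in distribution in $\ell^1$. If $D=2$ and $\alpha\le\alpha_0$, then $\E\Delta_n=O(n^{-1/2})$.
\end{cor}

\begin{cor}\label{cor:number}
In the setting of Theorem \ref{main}, let $S_n$ be the number of distinct types among the components of $\mathcal U_n$. Then $\E S_n=n^{1-\gamma+o(1)}$. If $D>2$, then also $S_n=n^{1-\gamma+o(1)}$ almost surely.
\end{cor}

These four statements are proved in Section \ref{sec:proof}.

\begin{rmk}
For skeleta, $\gamma$ depends only on $m$, $\kappa$ and $\alpha$. For isotopy classes and $\alpha_0<\alpha<\alpha_c$, it might also depend on $M$, if distinct Euclidean classes become isotopic in $M$. All the bounds on $\gamma$ above are independent of $M$.
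\end{rmk}

\section{The atoms of the limit measure}\label{sec:atoms}

In this section we study the two functions
\[
F(\eps):=\sum_{w:\,c_w\le\eps}c_w,\qquad \Phi(\eps):=\sum_w\min(c_w,\eps).
\]

\subsection{Sums of powers}

\begin{prop}\label{prop:sum}
There is $A_0$ such that, for all $\lambda>0$, $s\ge1$ and $0\le t<1$,
\[
\sum_{|w|=s}c_w^{1-t}\le A_0^s\,\lambda^{(s-1)(1-t)}\,(s!)^{\max(Dt-1,0)} .
\]
\end{prop}

\begin{proof}
Tile $\R^m$ by the cubes $a+[0,1)^m$, $a\in\mathbb Z^m$. Call $a$ and $a'$ \emph{close} if $|a-a'|_\infty\le2$. Points at distance at most $2$ lie in close cubes. By translation invariance, the integral in \eqref{eq:cw} equals the integral over all $(x_1,\dots,x_s)$ whose point of least first coordinate lies in $[0,1)^m$.

We split this integral according to the vector $\mathbf s=(s_a)$ of the numbers of points in the cubes, and obtain $c_w=\sum_{\mathbf s}c_{w,\mathbf s}$. The support of $\mathbf s$ contains $0$, has at most $s$ elements, and is connected for closeness, which is a relation of bounded degree. So there are at most $A^s$ supports, and each carries at most $2^s$ vectors.

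Fix $\mathbf s$ and put $\Pi:=\prod_as_a!$. There are $s!/\Pi$ assignments of the labels to the cubes, and each gives a region of volume one. Hence
\begin{equation}\label{eq:mass}
\sum_wc_{w,\mathbf s}\le\lambda^{s-1}/\Pi .
\end{equation}

We now count the types with $c_{w,\mathbf s}>0$. Fix one assignment, and consider the following polynomials in the $ms$ coordinates:
\begin{itemize}
\item $Q(J)$, for each set $J$ of between $2$ and $\kappa+1$ points assigned to pairwise close cubes;
\item the difference of the first coordinates of any two points assigned to the same cube;
\item for each point, the affine functions that define the faces of its cube.
\end{itemize}
Their degrees are at most $2m+2$. Let $\bar s_a$ be the number of points in the cubes close to $a$, so that $\sum_a\bar s_a= 5^ms$. A coordinate of a point in the cube $a$ occurs in at most $(\kappa+3)\bar s_a^{\,\kappa}$ of the polynomials. By Lemma \ref{lem:warren} and the inequality $y^j\le j!\,e^y$, the complement of their zero sets has at most
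\[
A^s\prod_{a:\,s_a>0}\bar s_a^{\,Ds_a}\le A^se^{5^mDs}\,\Pi^D
\]
components.

By Lemmas \ref{lem:disc}(1) and \ref{lem:types}(2), the type is constant on each component that lies in the product of the assigned cubes. The $\Pi$ relabellings that preserve the assignment permute these components and preserve the type. They act freely, because the order of the first coordinates within each cube is constant on a component. So at most $A^s\Pi^{D-1}$ types occur.

By H\"older's inequality and \eqref{eq:mass},
\[
\sum_wc_{w,\mathbf s}^{1-t}\le(\lambda^{s-1}/\Pi)^{1-t}(A^s\Pi^{D-1})^t\le A^s\lambda^{(s-1)(1-t)}\Pi^{Dt-1}.
\]
Since $1\le\Pi\le s!$ and $c_w^{1-t}\le\sum_{\mathbf s}c_{w,\mathbf s}^{1-t}$, summing over $\mathbf s$ finishes the proof.
\end{proof}

\subsection{Crowded components}

\begin{prop}\label{prop:light}
There is $A$ such that, for all $\lambda>0$ and all $s\ge A$,
\[
F\big(A^s\lambda^{s-1}(s!)^{-D}\big)\ge e^{-A\lambda}A^{-s}\lambda^{s-1}/s! .
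\]
\end{prop}

The proof needs two lemmas. Let $W$ be the closed ball $B(0,3)$. For $x\in\R^m$ and $y=(y_1,\dots,y_\kappa)$, let $\rho(x,y)$ be the radius of the smallest ball that contains these $\kappa+1$ points. The function $\rho$ is $1$-Lipschitz in each point, and the points span a simplex of the \v Cech complex exactly when $\rho\le1$. We say that $y$ \emph{separates} $x$ and $x'$ if exactly one of $\rho(x,y)$ and $\rho(x',y)$ is at most $1$.

\begin{lem}\label{lem:separate}
There is $\delta_0=\delta_0(m)>0$ with the following property. If $x,x'\in W$ and $0<\delta:=|x-x'|\le\delta_0$, then there is a set $S\subset W^\kappa$ of separating tuples with $\vol S\ge\delta/A$, such that every section of $S$ obtained by fixing $\kappa-1$ of the points has volume at most $A\delta$.
\end{lem}

\begin{proof}
Put $e=(x'-x)/\delta$. By compactness it is enough to treat $(x,e)$ in some neighbourhood of a given $(x_0,e_0)\in W\times S^{m-1}$.

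Take a regular $\kappa$-simplex with vertices $x_0,y_1^0,\dots,y_\kappa^0$ and circumradius one. Place its centre $z$ on the ray from $x_0$ through the origin, or on any ray if $x_0=0$. Then
\[
|y_i^0|^2=|x_0|^2-2(1+1/\kappa)(|x_0|-1)<9 .
\]
After a small rotation about $x_0$, the points $y_i^0$ are still interior to $W$ and $\langle x_0-z,e_0\rangle\ne0$.

For nearby simplices the circumcentre lies in the relative interior, so $\rho$ is the circumradius and is smooth. Differentiate the equations $\rho^2=|v-z|^2$, one for each vertex $v$, and average them. This shows that, at the regular simplex, the gradient of $\rho$ with respect to $v$ is $(v-z)/(\kappa+1)$. Hence there are $b>0$ and small balls $B_i\subset W$ centred at $y_i^0$ such that, for $(x,e)$ near $(x_0,e_0)$ and $y\in\prod B_i$:
\begin{itemize}
\item the derivative of $\rho$ in $x$ along $e$ has constant sign and modulus at least $b$;
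\item the derivative of $\rho$ in $y_i$ along $u_i:=y_i^0-z$ is at least $b$.
\end{itemize}
Let $S$ be the set of separating tuples in $\prod B_i$.

On $S$ we have $|\rho(x,y)-1|\le\delta$. So a section of $S$ in the variable $y_i$ meets each line parallel to $u_i$ in length at most $2\delta/b$. This gives the upper bound.

For small $\delta$, the set $S$ contains every $y\in\prod B_i$ with $\rho(x,y)\in I$, where $I$ is either $(1-b\delta,1)$ or $(1,1+b\delta)$. Consider the chords of $B_1$ parallel to $u_1$ that pass near $y_1^0$, with $x$ near $x_0$ and $y_i$ near $y_i^0$ for $i\ge2$. By continuity there is $b'>0$ such that, on each of these chords, $\rho$ takes values below $1-b'$ and above $1+b'$. If $b\delta<b'$, the Lipschitz property shows that $\rho\in I$ on a part of the chord of length at least $b\delta$. Fubini's theorem gives the lower bound.
\end{proof}

\begin{lem}\label{lem:entropy}
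Let $X_1,\dots,X_s$ be independent and uniform in $W$, with $s\ge A$. There is an event $E$ with $\Pb(E)\ge1/2$ on which $X=\{X_1,\dots,X_s\}$ is connected, and such that for every $w$
\[
\Pb(E\text{ and }X\text{ has type }w)\le A_1^s\,(s!)^{1-D}.
\]
\end{lem}

\begin{proof}
Let $x,x',\delta,S$ be as in Lemma \ref{lem:separate}, and let $\sigma\ge\delta/A$ be the probability that a uniform tuple lies in $S$. Take $\kappa$ disjoint groups of $h$ independent uniform points. Let $Z$ count the tuples in $S$ whose $i$-th point comes from the $i$-th group, for each $i$. Then $\E Z=h^\kappa\sigma$. Two distinct tuples both lie in $S$ with probability at most $A\delta\sigma$, by the bound on sections, and disjoint tuples are independent. Hence $\Var Z\le h^\kappa\sigma+Ah^{2\kappa-1}\delta\sigma$, and
\[
\Pb(Z=0)\le A\big((h^\kappa\delta)^{-1}+h^{-1}\big).
\]
Apply this to $D+1$ disjoint batches of $X_1,\dots,X_{j-1}$, with $h=\lfloor(j-1)/(\kappa(D+1))\rfloor$. The probability that no $\kappa$ of these points separate $x$ and $x'$ is then at most
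\begin{equation}\label{eq:nosep}
A\min\big(1,(j^\kappa\delta)^{-D-1}\big)+Aj^{-D-1}.
\end{equation}
For the boundedly many $j$ with $h=0$ this is trivial. As $D+1>m$, the integral of \eqref{eq:nosep} over $x'\in B(x,\delta_0)$ is at most $Aj^{-D}$.

Partition $W$ into at most $A$ cells of diameter at most $\delta_0$. The \emph{record} of $X_j$ consists of its cell and of the list of the $\kappa$-subsets $I\subset\{1,\dots,j-1\}$ with $\rho(X_j,X_I)\le1$. Let $v_j$ be the conditional probability, given $X_1,\dots,X_j$, that a new uniform point put in the place of $X_j$ has the same record. We have just shown that $\E v_j\le Aj^{-D}$.

Let $E$ be the event that $X$ is connected and $\sum_{j\le s}j^Dv_j\le4As$. The second condition has probability at least $3/4$. So does the first for large $s$, since it holds as soon as the unit balls cover $W$. On $E$, the inequality of arithmetic and geometric means gives $\prod_jv_j\le(4A)^s(s!)^{-D}$.

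Fix a sequence $\omega$ of records. Let $v_j^\omega$ be the conditional probability, given $X_1,\dots,X_{j-1}$, that $X_j$ has record $\omega_j$. Integrating out $X_s,\dots,X_1$ in turn, with the convention $0/0=0$, gives
\[
\E\prod_{j\le s}\frac{\mathbf 1\{X_j\text{ has record }\omega_j\}}{v_j^\omega}\le1 .
\]
When the records are $\omega$ we have $v_j^\omega=v_j$. Therefore $\Pb(E\text{ and the records are }\omega)\le(4A)^s(s!)^{-D}$. By Lemma \ref{lem:types}(1), a type is compatible with at most $s!$ labelled $\kappa$--skeleta. Each of these is compatible with at most $A^s$ sequences of records, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:light}]
For $X\subset W$ we have $V(X)\le\vol B(0,5)$. By \eqref{eq:cw} and translation invariance, every connected type $w$ of size $s$ satisfies
\begin{equation}\label{eq:restrict}
c_w\ge e^{-\lambda\vol B(0,5)}\frac{(\lambda\vol W)^{s-1}}{s!}\,\Pb(E\text{ and }X\text{ has type }w).
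\end{equation}
Call $w$ \emph{heavy} if $c_w>A^s\lambda^{s-1}(s!)^{-D}$, where $A$ is still to be chosen. By Proposition \ref{prop:sum} with $t=1/D$, there are at most $(A_0A^{-1/2})^s(s!)^{D-1}$ heavy types of size $s$. By Lemma \ref{lem:entropy}, the probability that $E$ holds and $X$ has a heavy type is at most $(A_0A_1A^{-1/2})^s$. This is at most $1/4$ for large $A$. The remaining types thus carry probability at least $1/4$ within $E$. Sum \eqref{eq:restrict} over them, and enlarge $A$ if necessary.
\end{proof}

\subsection{Large components}

Above the threshold the total mass of the types of size $s$ is not exponentially small. The next lemma shows that the mass of each single type is.

\begin{lem}\label{lem:single}
For every $\Lambda>0$ there is $b=b(m,\Lambda)>0$ such that $c_w\le e^{1-b|w|}$ for all $w$ and all $\lambda\le\Lambda$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:types}(1) we may assume that $w$ is the isomorphism class of a connected graph $G$ with $s$ vertices. Fix an integer $h\ge1$ so large that
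\[
U:=\max\big(1,\Lambda\vol B(0,8h+2)\big)\le e^{h-1}.
\]
Let $g_1,\dots,g_N$ be a maximal set of vertices at mutual graph distance greater than $2h$. Every vertex is within distance $2h$ of this set. As $G$ is connected, we can number the set so that each $g_i$ with $i\ge2$ is within distance $4h+1$ of some $g_{i'}$ with $i'<i$.

For $x_1=0$ and $x_2,\dots,x_N\in\R^m$, let $E(x)$ be the event that the component of $0$ in $P\cup\{x_1,\dots,x_N\}$ has an isomorphism to $G$ that sends each $x_i$ to $g_i$. By the symmetry of the integral in \eqref{eq:cw}, the rooted graph $(\mathcal C,0)$ is isomorphic to $(G,g_1)$ with probability at least $c_w$. The event $E(x)$ forces $|x_i-x_{i'}|\le8h+2$. So the Mecke formula gives
\begin{equation}\label{eq:net}
c_w\le\lambda^{N-1}\int\Pb(E(x))\,dx_2\cdots dx_N\le U^{N-1}\sup_x\Pb(E(x)).
\end{equation}
We bound $\Pb(E(x))$ in two ways.

Suppose first that $N\ge2$. The graph spheres of radii $1,\dots,h$ about $g_1,\dots,g_N$ are then nonempty and pairwise disjoint, and they contain no $g_i$. We explore $P$ in $hN$ steps. For $i=1,\dots,N$ in turn, put $S^i_0=\{x_i\}$. For $j=1,\dots,h$, let $S^i_j$ be the set of points of $P$ in the part of $\bigcup_{y\in S^i_{j-1}}B(y,2)$ that has not yet been inspected. Given the earlier steps, $|S^i_j|$ has a Poisson distribution. On $E(x)$, induction shows that $S^i_j$ is the graph sphere of radius $j$ about $x_i$. So $|S^i_j|$ must equal a positive integer prescribed by $G$. A Poisson variable takes a given positive value with probability at most $e^{-1}$, and thus $\Pb(E(x))\le e^{-hN}$. By \eqref{eq:net} we get $c_w\le e^{1-N}$, which is also true for $N=1$.

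Next, on $E(x)$ there are at least $s-N$ points of $P$ in $\bigcup_iB(x_i,4h)$, where the mean number of points is at most $UN$. The exponential Markov inequality gives $\Pb(E(x))\le e^{2UN+N-s}$. Hence $c_w\le e^{U'N-s}$ with $U'=\log U+2U+1$.

Multiplying the $U'$-th power of the first bound by the second gives $c_w^{U'+1}\le e^{U'-s}$.
\end{proof}

\subsection{The exponent}

From now on $\alpha_0$ is defined by $A_0\alpha_0^{m/2}=1/2$.

\begin{prop}\label{prop:gamma}
For every $\alpha$, as $\eps\to0$,
\begin{equation}\label{eq:Flower}
\log F(\eps)\ge\frac{\log\eps}{D}+\Big(\frac{D-1}{D^2}\log\lambda-A-o(1)\Big)\ell_{1/\eps}.
\end{equation}
Moreover $\gamma\le1/D$, with equality for $\alpha\le\alpha_0$, and $A^{-1}\min(\zeta,1)\le\gamma\le A\min(\zeta,1)$.
\end{prop}

\begin{proof}
Put $\eps_s=A^s\lambda^{s-1}(s!)^{-D}$, with $A$ from Proposition \ref{prop:light}, and let $s$ be least with $\eps_s\le\eps$. Then $\log\eps_s=\log\eps+O(\log s)$ and $s\sim\ell_{1/\eps}/D$. Substitute $1/s!=\eps_s^{1/D}(A^s\lambda^{s-1})^{-1/D}$ in that proposition. We get
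\[
\log F(\eps)\ge D^{-1}\log\eps+s\big((1-1/D)\log\lambda-2\log A\big)-O(\log s),
\]
which gives \eqref{eq:Flower}. Since $F(\eps)\le\eps^t\sum_wc_w^{1-t}$, it follows that $\gamma\le1/D$. If $\alpha\le\alpha_0$, then $A_0\lambda^{1-1/D}\le1/2$, and Proposition \ref{prop:sum} gives $\sum_wc_w^{1-1/D}<\infty$.

By Lemma \ref{lem:single} we have $\sum_{|w|=s}c_w^{1-t}\ge e^{t(bs-1)}\pi_s/s$, so $\gamma\le\zeta/b$. In particular $\gamma=0=\zeta$ for $\alpha\ge\alpha_c$. For $\alpha<\alpha_c$ we take $\Lambda=\alpha_c^m$, so that $b$ depends only on $m$. In this range Proposition \ref{prop:sum} also gives $\sum_{|w|=s}c_w^{1-1/D}\le e^{As}$. For $0<\theta<1$, H\"older's inequality yields
\[
\sum_{|w|=s}c_w^{1-\theta/D}\le\pi_s^{1-\theta}e^{\theta As}.
\]
This is summable in $s$ if $\theta<\zeta/(\zeta+A)$. Hence $\gamma\ge\zeta/(D(\zeta+A))$.
\end{proof}

The definition of $\gamma$ only bounds $F$ from below along some sequence $\eps\to0$. To obtain a rate for all $n$ we need a true limit.

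\begin{prop}\label{prop:limit}
For every $\alpha$ we have $F(\eps)=\eps^{\gamma+o(1)}$ and $\Phi(\eps)=\eps^{\gamma+o(1)}$ as $\eps\to0$.
\end{prop}

\begin{proof}
Note that $F\le\Phi\le1$. If $\zeta=0$, then $\gamma=0$, and Lemma \ref{lem:single} with $s=\lceil(1-\log\eps)/b\rceil$ gives $F(\eps)\ge\pi_s/s=\eps^{o(1)}$.

Assume now that $\zeta>0$. We claim that for all integers $u,v\ge1$
\begin{equation}\label{eq:super}
\Phi(e^{-u})\,\Phi(e^{-v})\le C(u+v)\,\Phi(e^{-u-v}).
\end{equation}
The type of a single ball shows that $\Phi(e^{-u})\ge e^{-u}/C$. Since $T$ decays exponentially, there is an integer $K\le C(u+v)$ such that $T(K)$ is at most half of both $\Phi(e^{-u})$ and $\Phi(e^{-v})$. Define $\nu_u$ by multiplying $\nu$, on the sets of type $w$, by $\min(1,e^{-u}/c_w)$ if $|w|\le K$ and by zero otherwise. Then $\nu_u$ has total mass at least $\Phi(e^{-u})/2$ and gives each type mass at most $e^{-u}$. Define $\nu_v$ in the same way.

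Let $B$ be the ball of radius $1/4$ centred at $(3/2,0,\dots,0)$. Given connected sets $X,Y$ and vectors $a,a'\in B$, form the set $Z$ whose successive differences are those of $X$, then $a$ and $a'$, and then those of $Y$. It consists of translates of $X$ and $Y$ and one point between them. This point is adjacent to both translates. There is no edge between the translates, since their first coordinates differ by at least $5/2$. Let $\nu'$ be the image of $\nu_u\otimes da\otimes da'\otimes\nu_v$ under this construction. Its total mass is at least $\Phi(e^{-u})\Phi(e^{-v})/C$.

For fixed sizes of $X$ and $Y$, the construction is injective and preserves Lebesgue measure. Also $V(Z)\le V(X)+V(Y)+\vol B(0,2)$. Each $Z$ arises from at most $K$ pairs of sizes, so $\nu'\le CK\nu$.

On the other hand, $X$ and $Y$ are the two components left when one vertex of $Z$ is deleted. By Lemma \ref{lem:types}(3), a given type $w$ of $Z$ therefore arises from at most $2|w|\le4K+2$ ordered pairs of types of $X$ and $Y$. So $\nu'$ gives $w$ mass at most $CKe^{-u-v}$. Together, the two bounds show that $\nu'$ gives $w$ mass at most $CK\min(c_w,e^{-u-v})$. Summing over $w$ proves \eqref{eq:super}.

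We now use a theorem of de Bruijn and Erd\H os \cite{dBE}. It says that $f(u)/u$ has a limit in $[-\infty,\infty)$ whenever $f(u+v)\le f(u)+f(v)+\phi(u+v)$ for a nondecreasing $\phi\ge0$ with $\sum\phi(u)/u^2<\infty$. Apply it to $f(u)=-\log\Phi(e^{-u})$, which lies in $[0,u+C]$. As $\Phi$ is monotone, we get $\Phi(\eps)=\eps^{\gamma'+o(1)}$ for some $\gamma'\in[0,1]$. The identity
\[
\sum_wc_w^{1-t}=t(1-t)\int_0^\infty\Phi(\eps)\,\eps^{-1-t}\,d\eps\qquad(0<t<1)
\]
shows that $\gamma'=\gamma$.

Finally, for $\eta>0$ we have $\Phi(\eps^{1+\eta})\le F(\eps)+\eps^\eta\Phi(\eps)$. Since $\gamma<1$, the last term is negligible compared with the left side. Thus $F(\eps)\ge\eps^{\gamma(1+\eta)+o(1)}$, and we let $\eta\to0$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{mainR}}\label{sec:proof}

In either model put $a_w:=\E N_w/n$. We first estimate the means and variances of all the $N_w$ together.

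\subsection{The local model}

\begin{lem}\label{lem:euclid}
In the Euclidean Poisson model, with $e_n:=n^{-1/m}$,
\[
\sum_w|a_w-c_w|\le Ce_n\qquad\text{and}\qquad\Var N_w\le C|w|\,na_w\quad\text{for all }w.
\]
\end{lem}

\begin{proof}
We rescale to radius one. By the Mecke formula, $|w|a_w$ is the probability that $\mathcal C$ has type $w$ and that its balls, translated by an independent uniform point of $B(0,R/\alpha)$, lie in the interior of that ball. These balls are contained in $B(0,2|w|)$ before the translation. Hence $0\le c_w-a_w\le C|w|c_w/R$. Since $\sum|w|c_w\le1$, the first bound follows.

Adding a point $x$ to $P$ changes $N_w$ by $I_x-J_x$. Here $I_x$ indicates that the component of $x$ is counted by $N_w$, and $J_x$ is the number of counted components that meet $B(x,1)$. By packing, $J_x\le C$. The Poincar\'e inequality for Poisson processes \cite{LP} gives
\[
\Var N_w\le\lambda\int\E(I_x+CJ_x)\,dx.
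\]
We have $\lambda\int\E I_x\,dx=|w|\E N_w$ by the Mecke formula, and $\int J_x\,dx\le C|w|N_w$.
\end{proof}

\subsection{Riemannian case}

\begin{lem}\label{lem:riemann}
There is $\tau=\tau(m)>0$ such that, with $K:=n^\tau$ and
\[
e_n:=n^{-1/D-\tau}+n^{-\tau}\,\Pb(|\mathcal C|>K),
\]
the following hold for large $n$:
\[
\sum_{|w|\le K}|a_w-c_w|+\sum_{|w|>K}(a_w+c_w)\le Ce_n,\qquad\Var N_w\le C|w|\,na_w\quad\text{for }|w|\le K .
\]
\end{lem}

\begin{proof}
Let $\hat{\mathcal C}$ be the component of $p_1$, so that $|w|a_w=\Pb(\hat{\mathcal C}\text{ has type }w)$. Put $L=2K$. For small $\tau$, Lemma \ref{lem:normal} applies to all $t\le r$.

Condition on $p_1$, choose a frame there, and pull back by $\psi_r$ the other sample points that lie in $\hat B(p_1,Lr)$. This gives a binomial process on $B(0,L)$ whose mean measure has density
\[
(n-1)r^m\big(1+O(r^2L^2)\big)=\lambda+O(r^2L^2).
\]
Here we used $1/n\le Cr^2$, which holds as $m\ge2$. By the Poisson approximation of the binomial law, this process is within total variation distance $n(\vol\hat B(p_1,Lr))^2\le CL^{2m}/n$ of the Poisson process with the same mean. The distance between two Poisson processes is at most the $L^1$ distance of their intensities. So we can couple the binomial process with $P\cap B(0,L)$ in such a way that they differ with probability at most $CL^{2m}r^2$.

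Put $X=(P\cup\{0\})\cap B(0,L)$ and $\eta=Cr^2L^4$, with $C$ as in Lemma \ref{lem:normal}. We discard two more events.
\begin{itemize}
\item Some $x,y\in X$ satisfy $\big||x-y|^2-4\big|\le\eta$. By the Mecke formula, this has probability at most $CL^m\eta$.
\item If $\kappa\ge2$: some $J\subseteq X$ of diameter at most $3$, with $2\le|J|\le m+1$, satisfies $|Q(J)|\le\eta$. By the Mecke formula and Lemma \ref{lem:disc}(2), this has probability at most $CL^m\eta^{3/10}$.
\end{itemize}
We have $2/m>1/D$ in all cases, and $3/(5m)>1/D$ when $\kappa\ge2$. So for small $\tau$ the three exceptional events have total probability at most $Cn^{-1/D-\tau}$.

Outside them, $X$ and $(\psi_r(X),r)$ have the same graph. If the component of $0$ in this graph has at most $K$ points, all their neighbours in either model lie in $B(0,L)$. Hence $|\hat{\mathcal C}|\le K$ if and only if $|\mathcal C|\le K$, and in that case $\hat{\mathcal C}=\psi_r(\mathcal C)$. The two components then have the same type. For $\kappa=1$ this is the equality of the graphs. For $\kappa\ge2$, Lemmas \ref{lem:disc}(1) and \ref{lem:normal}(2) show that $\mathcal C$ and all the complexes $(\psi_t(\mathcal C),t)$ with $0<t\le r$ are nondegenerate. These complexes form a rigid isotopy, and for small $t$ their \v Cech complex is that of $\mathcal C$.

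By \eqref{eq:cw} it follows that $\sum_{|w|\le K}|a_w-c_w|\le Cn^{-1/D-\tau}$. It also follows that
\[
\sum_{|w|>K}(a_w+c_w)\le K^{-1}\big(\Pb(|\hat{\mathcal C}|>K)+\Pb(|\mathcal C|>K)\big)\le Ce_n .
\]

For the variance, let $N_w'$ be the count obtained by omitting $p_1$ and keeping the radius $r$. Then $N_w-N_w'=I-J$. Here $I$ indicates that $\hat{\mathcal C}$ has type $w$, and $J$ is the number of components counted by $N'_w$ that meet $\hat B(p_1,r)$. By packing, $J\le C$. The Efron--Stein inequality \cite{BLM} gives $\Var N_w\le n\,\E(I+CJ)$. Now $\E I=|w|a_w$ and $\E J\le C|w|\,\E N_w'/n$. For $|w|\le K$ and large $n$ we get $\E N_w\ge\E N_w'-\E J\ge\E N_w'/2$. So $\E J\le C|w|a_w$.
\end{proof}

\subsection{From the atoms to the total variation distance}

Let $\Delta_n$ denote the total variation distance from $\Theta$ in either model, and let $e_n$ be as in the corresponding lemma. Put
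\[
H(n):=\sum_w\min\Big(c_w,\sqrt{|w|c_w/n}\Big).
\]
By dominated convergence, $H(n)\to0$.

\begin{prop}\label{prop:reduce}
In both models, for large $n$, every configuration satisfies $\Delta_n\ge\frac12F(1/(Cn))$, and $\E\Delta_n\le C(H(n)+e_n)$. Almost surely, for all large $n$,
\[
\Delta_n\le C\Big(H(n)+e_n+\sqrt{(\log n)/n}\Big).
\]
\end{prop}

\begin{proof}
The number of counted components is at most $Cn$; in the Euclidean model this follows by comparing volumes. So every nonzero atom of the empirical measure is at least $1/(Cn)$. If $\Theta(w)\le1/(2Cn)$, the empirical mass of $w$ thus differs from $\Theta(w)$ by at least $\Theta(w)\ge c_w$. The distance $d_{\tv}$ is half the $\ell^1$ distance, and the lower bound follows.

Put $Y:=\sum_w|N_w/n-c_w|$. Normalizing the two vectors gives $\Delta_n\le Y/\beta$. Whenever the variance bound applies,
\[
\E|N_w/n-a_w|\le C\min\big(a_w,\sqrt{|w|a_w/n}\big).
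\]
For all other types we use $\E|N_w/n-c_w|\le a_w+c_w$. The function $a\mapsto\min(a,\sqrt{|w|a/n})$ is $1$-Lipschitz. So Lemmas \ref{lem:euclid} and \ref{lem:riemann} give $\E Y\le C(H(n)+e_n)$.

On $M$, moving one point creates and destroys at most $C$ components, and so changes $Y$ by at most $C/n$. The bounded differences inequality \cite{BLM} gives
\[
\Pb\big(|Y-\E Y|>C\sqrt{(\log n)/n}\big)\le n^{-2},
\]
and the Borel--Cantelli lemma finishes the proof in this case.

In the Euclidean model, $Y$ is a function of the restrictions of $P$ to $O(n)$ unit cubes. By packing, changing one of them changes $Y$ by at most $C/n$. So the same argument applies along integer values of $R$. A component that is counted for $R$ but not for $\lfloor R\rfloor$ contains a ball lying in a fixed annulus of bounded width. There are $O(R^{m-1})$ such components. Hence the values of $Y$ at $R$ and at $\lfloor R\rfloor$ always differ by at most $C/R\le Ce_n$.
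\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{mainR}]
The assertions about $\gamma$ alone are in Proposition \ref{prop:gamma}.

The lower bounds on $\Delta_n$ come from $\Delta_n\ge\frac12F(1/(Cn))$. For (1) we use Proposition \ref{prop:limit}. For \eqref{eq:second} we use \eqref{eq:Flower} with $\lambda=\alpha^m$. For (4), Lemma \ref{lem:single} gives $F(1/(Cn))\ge T(C\log n)$, and we apply \eqref{eq:surface}.

For the upper bounds, note first that $e_n$ is always bounded by a negative power of $n$. If $\gamma>0$, then $\alpha<\alpha_c$, and on $M$ we have $e_n\le Cn^{-1/D-\tau}$ by Theorem \ref{thm:perc}(1). In the Euclidean model $e_n=n^{-1/m}\le n^{-1/D}$, with a power to spare if $\kappa\ge2$. Similarly $\sqrt{(\log n)/n}\le n^{-1/D+o(1)}$, with a power to spare if $D>2$. So in every case it is enough to bound $H(n)$. We use
\begin{equation}\label{eq:interp}
\min\Big(c_w,\sqrt{|w|c_w/n}\Big)\le(|w|/n)^t\,c_w^{1-t}\qquad(0\le t\le1/2).
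\end{equation}

For (1) there is nothing to prove if $\gamma=0$. Otherwise let $0<t<t'<\gamma$. Lemma \ref{lem:single} gives $|w|^tc_w^{1-t}\le Cc_w^{1-t'}$, and hence $H(n)\le Cn^{-t}$.

For \eqref{eq:second}, fix $\delta\in(0,1)$ and put $s_0=\lfloor(1-\delta)\ell_n/D\rfloor$. Then $s_0!=n^{(1-\delta)/D+o(1)}$. Apply \eqref{eq:interp} and Proposition \ref{prop:sum}, with $t=1/2$ for $|w|<s_0$ and with $t=1/D$ for $|w|\ge s_0$. Since $A_0\lambda^{1-1/D}\le A_0\lambda^{1/2}\le1/2$, we obtain
\[
H(n)\le Cn^{-1/2}(s_0!)^{D/2-1}+Cs_0\,n^{-1/D}\big(A_0\lambda^{1-1/D}\big)^{s_0}.
\]
The first term is $n^{-1/D-\delta(1/2-1/D)+o(1)}$, which is negligible because $D>2$. Letting $\delta\to0$ gives
\[
\limsup_{n\to\infty}\frac{\log H(n)+D^{-1}\log n}{\ell_n}\le\frac{D-1}{D^2}\log\lambda+\frac{\log A_0}{D},
\]
as required.

For (4), use $t=1/D$ for $|w|\le\delta\log n$ and the bound $c_w$ for all larger types. Proposition \ref{prop:sum} gives
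\[
H(n)\le n^{-1/D}C^{1+\delta\log n}+T(\delta\log n).
\]
For small $\delta$ the first term is a negative power of $n$, and the second is bounded by \eqref{eq:surface}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
If $D>2$, then $\gamma\le1/D<1/2$, and we apply Theorem \ref{main}(1). If $D=2$ and $\alpha\le\alpha_0$, then \eqref{eq:interp} and Proposition \ref{prop:sum} with $t=1/2$ give $H(n)\le Cn^{-1/2}$. Also $e_n\le Cn^{-1/2-\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:number}]
We always have $\Pb(N_w\ge1)\le\min(1,na_w)$. For $|w|\le n^\tau$, Lemma \ref{lem:riemann} gives
\[
\Pb(N_w\ge1)\ge\frac{(\E N_w)^2}{\E N_w^2}\ge\frac{\min(1,na_w)}{C|w|}.
\]
Hence, for $0<\eta\le\tau$,
\[
C^{-1}n^{1-\eta}\big(\Phi(1/n)-T(n^\eta)-Ce_n\big)\le\E S_n\le n\big(\Phi(1/n)+Ce_n\big).
\]
By Proposition \ref{prop:limit}, $\Phi(1/n)=n^{-\gamma+o(1)}$. Both $e_n$ and $T(n^\eta)$ are negligible in comparison. Indeed, if $\gamma=0$ they are at most $2n^{-\eta}$. If $\gamma>0$, then $e_n\le Cn^{-1/D-\tau}$ and $T$ decays exponentially. Letting $\eta\to0$ gives the first assertion.

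Moving one point changes $S_n$ by at most $C$. So $|S_n-\E S_n|\le C\sqrt{n\log n}$ for all large $n$, almost surely. This is negligible when $\gamma\le 1/D<1/2$.
\end{proof}

\end{document}
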